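# A short proof of the viscosity property for linear delay control problems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon optimal control problems for a scalar linear delay differential equation, with delay in both the state and the control. The payoffs are continuous. The control must lie in an interval that contains zero and whose endpoints are locally Lipschitz functions of the state, with at most linear growth. Fabbri (2006) showed that the value function is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation in a Hilbert space.

We give a short, self-contained proof of this theorem, without its uniform continuity assumption on the payoffs. Only linear state equations are solved: when the initial datum moves, admissibility is restored by shrinking the control towards zero with an explicit formula. We also show that the accompanying verification theorem is false as stated, and prove it for locally Lipschitz payoffs.

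**Key words:** viscosity solutions, delay differential equation, mixed constraints, verification theorem.

## 1 Introduction

Fabbri (2006), cited below as [F], applies dynamic programming to economic models governed by linear delay differential equations (DDEs). Its main result, Theorem 5.9, says that the value function is a continuous viscosity solution of the HJB equation. Two features keep this outside the standard theory. The delay in the control makes the control operator unbounded, and the set of admissible controls changes with the initial datum.

We prove that result as Theorem 5.3, under Hypotheses 3.1–3.3. These are the assumptions of [F], with uniform continuity of the payoffs weakened to continuity.

**On the method.** The proof has three steps.

1. *One estimate for the state.* Minkowski's inequality and duality show that a control moves the state by at most a constant times its $L^2$ norm. The delay structure is used nowhere else in the proof. This replaces the explicit description of the structural state and the comparison equations in Appendix A of [F].

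2. *An explicit repair of controls.* If $u$ is admissible for one initial datum, then
$$v(s)=\operatorname{sgn}(u(s))\,\big(|u(s)|-\delta e^{\lambda s}\big)^+$$
is admissible for nearby data, for suitable $\lambda$ and small $\delta$. This gives continuity of the value function in time and state at once. In [F], continuity in the state comes from the nonlinear feedback system (62)–(63), whose solvability is left to the reader, as is continuity in time. A second feedback system appears in its footnote 11. We need no feedback system and no fixed point argument.

3. *One expansion.* We insert the gradient of a test function at a mean value point directly into the formula that defines the state. Both viscosity inequalities follow, with no estimates in the dual of $D(A^*)$.

The second result of [F] is a verification theorem (Theorem 6.4 there). We give a counterexample to it. We then show that, under its assumptions, the control is optimal exactly when the value function is absolutely continuous along the trajectory. This last condition always holds for locally Lipschitz payoffs.

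**Related literature.** The closest work is [F], and our comparisons refer to that text. A later version, Fabbri (2007), announces the same two results. Fabbri, Faggian and Gozzi (2006) treat concave problems by approximation. Carlier and Tahraoui (2010) and Federico, Goldys and Gozzi (2011) use viscosity solutions when the delay is in the state only.

Several of our ingredients are classical.

- The Hilbert space formulation is due to Vinter and Kwong (1981) and to Delfour; see Bensoussan et al. (1992).
- Step 1 is the duality between admissible observation and control operators (Tucsnak and Weiss, 2009, Chapter 4).
- The passage from Bellman's principle to the viscosity inequalities of Crandall and Lions (1983) follows the usual pattern (Li and Yong, 1995, Chapter 6).
- Step 2 is an estimate of the type introduced by Filippov (1967). Its formula combines soft thresholding (Donoho and Johnstone, 1994) with the exponential weight of Bielecki (1956). We do not know of an earlier use of this combination for mixed constraints.
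- Federico, Goldys and Gozzi (2011, Remark 3.5) used the Cantor function to refute the lemma on Dini derivatives that [F] quotes as Lemma 6.1. Our counterexample turns their observation into a control problem.

**Plan of the paper.** Section 2 recalls a motivating model. Sections 3 and 4 set up the problem and establish the continuity of the value function. Section 5 contains the main theorem and Section 6 the verification result. The proofs are in Appendix A.

## 2 A motivating model

In the vintage capital model of Boucekkine et al. (2005), machines are scrapped at age $R$. Capital $k$ and investment $i$ then satisfy
$$\dot k(s)=i(s)-i(s-R),\qquad 0\le i(s)\le \alpha k(s).$$
Both difficulties are visible here. The control enters through a point delay, and its upper bound depends on the state. The control interval may even shrink to a point, but it always contains zero, and our proof exploits this.

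Section 2 of [F] describes further models. Our results concern their finite horizon versions with continuous payoffs.

## 3 The problem

### 3.1 The delay state equation

Fix $R,T>0$ and write $z_s(\theta)=z(s+\theta)$ for $\theta\in[-R,0]$. Given $y(t)$ and square integrable histories $y_t$ and $u_t$, the state solves
$$\dot y(s)=N(y_s)+B(u_s),\qquad s\in[t,T]. \tag{1}$$

**Hypothesis 3.1.** *$N$ and $B$ are bounded linear functionals on $C([-R,0])$.*

### 3.2 The target functional

The quantity to be maximized is
$$J=\int_t^T L_0(s,y(s),u(s))\,ds+h_0(y(T)). \tag{2}$$

**Hypothesis 3.2.** *$L_0:[0,T]\times\mathbb R^2\to\mathbb R$ and $h_0:\mathbb R\to\mathbb R$ are continuous.*

### 3.3 The constraints

We require
$$u(s)\in U(y(s)),\qquad U(y):=[\Gamma_-(y),\Gamma_+(y)]. \tag{3}$$

**Hypothesis 3.3.** *$\Gamma_\pm:\mathbb R\to\mathbb R$ are locally Lipschitz, $\Gamma_-\le0\le\Gamma_+$, and $|\Gamma_\pm(y)|\le a+b|y|$ for some $a,b>0$.*

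These three hypotheses are in force throughout. It makes no difference whether (3) holds everywhere or almost everywhere, since $u$ can be set to zero on a null set.

## 4 The problem in Hilbert spaces

Let $M^2=\mathbb R\times L^2(-R,0)$, with elements $x=(x^0,x^1)$, scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Define
$$D=D(A^*)=\{p\in M^2: p^1\in W^{1,2}(-R,0),\ p^1(0)=p^0\},\qquad A^*p=\big(Np^1,(p^1)'\big).$$
We give $D$ the graph norm. Then $Bp:=Bp^1$ is a bounded functional on $D$.

We use one result on delay equations (Bensoussan et al., 1992, Chapter 4). The operator $A^*$ generates a $C_0$ semigroup $S$ on $M^2$, and for $p\in D$
$$S(\tau)p=(z(\tau),z_\tau), \tag{4}$$
where $z$ is the continuous function that solves $\dot z(\tau)=Nz_\tau$ with $z_0=p^1$.

By general semigroup theory (Pazy, 1983, Chapter 1), $S$ is also a $C_0$ semigroup on $D$, and $e^{\tau A}=S(\tau)^*$ is a $C_0$ semigroup on $M^2$. Put $M=\sup_{0\le\tau\le T}\|S(\tau)\|\ge1$.

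As in [F], the state equation in $M^2$ is
$$\dot x(s)=Ax(s)+B^*u(s),\qquad x(t)=x, \tag{5}$$
and $y(s):=x^0(s)$ plays the role of the solution of (1). The solution of (5) is the mild one, given by formula (73) of [F]. Paired with $p\in D$, that formula reads
$$\langle x(s),p\rangle=\langle x,S(s-t)p\rangle+\int_t^s u(r)\,BS(s-r)p\,dr. \tag{6}$$

Let $\mathcal U_{t,x}$ be the set of $u\in L^2(t,T)$ that satisfy (3). It contains $u=0$. The value function is
$$V(t,x)=\sup_{u\in\mathcal U_{t,x}}J(t,x,u). \tag{7}$$

**Lemma 4.1.** *There is $C\ge1$ such that the following hold.*

*(i) For each $(t,x)\in[0,T]\times M^2$ and $u\in L^2(t,T)$, formula (6) defines a unique $x(\cdot)\in C([t,T];M^2)$, and*
$$|x(s)-e^{(s-t)A}x|\le C|u|_{L^2(t,s)}. \tag{8}$$

*(ii) On $[s,T]$, this trajectory coincides with the one that starts from $(s,x(s))$ under the same control.*

*(iii) For each $\rho>0$ there is $K$ such that $|u|\le K$ a.e. whenever $t\in[0,T]$, $|x|\le\rho$ and $u\in\mathcal U_{t,x}$.*

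*Proof.* See Appendix A. □

Fix $\rho$ and the corresponding $K$. Consider data $\xi=(t,x)$ and $\xi'=(t',x')$ with $|x|,|x'|\le\rho$. For a measurable $w:[0,T]\to[-K,K]$, admissible or not, let $y_{\xi,w}$ be the first component of the trajectory from $\xi$ under $w|_{[t,T]}$. By (8),
$$|y_{\xi,w}|\le Y:=M\rho+CK\sqrt T.$$
We measure the effect of a change of datum by
$$\eta(\xi,\xi')=\sup\big\{|y_{\xi,w}(s)-y_{\xi',w}(s)| : |w|\le K,\ t\vee t'\le s\le T\big\}, \tag{9}$$
where $t\vee t'=\max(t,t')$.

**Lemma 4.2 (Shrinking).** *There is a constant $C_\rho$ such that, for all such $\xi,\xi'$ and every $u\in\mathcal U_\xi$, some $v\in\mathcal U_{\xi'}$ satisfies*
$$|v(s)-u(s)|+|y_{\xi',v}(s)-y_{\xi,u}(s)|\le C_\rho\,\eta(\xi,\xi'),\qquad t\vee t'\le s\le T. \tag{10}$$

*Proof.* See Appendix A. □

On the compact set $[0,T]\times[-Y,Y]\times[-K,K]$, let $\Lambda$ be a bound for $|L_0|$. On the same set, let $\omega$ be a nondecreasing modulus of continuity for both $h_0$ and the functions $L_0(s,\cdot,\cdot)$, with respect to the distance $|y-y'|+|u-u'|$.

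**Proposition 4.3.** *For $\xi,\xi'$ as above,*
$$|V(\xi)-V(\xi')|\le\Lambda|t-t'|+(T+1)\,\omega\big(C_\rho\,\eta(\xi,\xi')\big). \tag{11}$$
*Moreover, $V$ is continuous on $[0,T]\times M^2$.*

*Proof.* See Appendix A. □

## 5 Viscosity solutions for the HJB equation

The HJB equation is
$$\partial_tV+\langle A^*\nabla V,x\rangle+H(t,x,\nabla V)=0,\qquad V(T,x)=h_0(x^0), \tag{12}$$
where, for $p\in D$,
$$H(t,x,p)=\max_{w\in U(x^0)}\{wBp+L_0(t,x^0,w)\}.$$

### 5.1 Definition and preliminary lemma

A *test function* is a function $\varphi\in C^1([0,T]\times M^2)$ with $\nabla\varphi\in C([0,T]\times M^2;D)$.

**Definition 5.1.** *A function $W\in C([0,T]\times M^2)$ is a viscosity solution of (12) if $W(T,x)=h_0(x^0)$ and, for every test function $\varphi$, the number*
$$\partial_t\varphi(t,x)+\langle A^*\nabla\varphi(t,x),x\rangle+H(t,x,\nabla\varphi(t,x))$$
*is $\le0$ at each local minimum point of $W-\varphi$ with $t<T$, and $\ge0$ at each local maximum point with $t<T$.*

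This combines Definitions 5.2–5.4 of [F]. The restriction $t<T$ is implicit there. It is necessary, as one sees by taking $L_0=h_0=0$ and $\varphi(t,x)=t$.

**Lemma 5.2.** *Fix $t<T$, $x\in M^2$ and a test function $\varphi$. Put $p=\nabla\varphi(t,x)$ and*
$$F(w)=\partial_t\varphi(t,x)+\langle A^*p,x\rangle+wBp+L_0(t,x^0,w).$$
*As $s\downarrow t$, uniformly in $u\in\mathcal U_{t,x}$, we have $x(s)\to x$ and*
$$\varphi(s,x(s))-\varphi(t,x)+\int_t^sL_0(r,y(r),u(r))\,dr=\int_t^sF(u(r))\,dr+o(s-t). \tag{13}$$

*Proof.* See Appendix A. □

### 5.2 The value function as a viscosity solution

**Theorem 5.3.** *Under Hypotheses 3.1–3.3, the value function $V$ is a viscosity solution of (12).*

*Proof.* See Appendix A. □

## 6 A verification result

This section is not needed for Theorem 5.3.

Let $EV(s,x)$ be the set of pairs $(\partial_t\varphi(s,x),\nabla\varphi(s,x))$, where $\varphi$ ranges over the test functions for which $V-\varphi$ has a local minimum, equal to zero, at $(s,x)$. Let $t<T$ and $u\in\mathcal U_{t,x}$. Suppose that $q\in L^1(t,T)$ and $p\in L^1(t,T;D)$ satisfy
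$$(q(s),p(s))\in EV(s,x(s))\quad\text{for a.e. }s, \tag{14}$$
$$\int_t^T\big[q(s)+\langle A^*p(s),x(s)\rangle+u(s)Bp(s)+L_0(s,y(s),u(s))\big]\,ds\ge0. \tag{15}$$
Theorem 6.4 of [F] asserts that $u$ is then optimal. (Its condition (49) is printed with $t$ as the time argument, but its proof uses (14).) The assertion can fail under all the hypotheses of [F].

**Example 6.1.** Take $R=T=1$, $N=0$, $B\phi=\phi(0)$, $U(y)=[0,1]$ and $L_0=0$. Let $h_0$ be the Cantor function, extended by constants, so that $h_0$ is uniformly continuous on $\mathbb R$. Then
$$y(1)=x^0+\int_{t-1}^0x^1(\theta)\,d\theta+\int_t^1u(r)\,dr.$$
Since $h_0$ is nondecreasing,
$$V(t,x)=h_0\Big(x^0+\int_{t-1}^0x^1(\theta)\,d\theta+1-t\Big).$$
Start from $(0,0)$ with $u=0$, so that $x(s)=0$ for all $s$. Whenever $1-s$ lies outside the Cantor set, $V$ is constant near $(s,0)$. Hence (14) and (15) hold with $q=0$ and $p=0$. Nevertheless $J(0,0,u)=0<1=V(0,0)$.

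The next theorem identifies the missing assumption.

**Theorem 6.2.** *Assume Hypotheses 3.1–3.3 and conditions (14) and (15).*

*(i) The control $u$ is optimal if and only if $s\mapsto V(s,x(s))$ is absolutely continuous on $[t,T]$.*

*(ii) If $h_0$ is locally Lipschitz, and $L_0$ is locally Lipschitz in $(y,u)$ uniformly in $s$, then $u$ is optimal.*

*Proof.* See Appendix A. □

## A Appendix: Proofs

**Proof of Lemma 4.1.** (i) For $p\in D$ and $\tau\in[0,T]$ put $(\Psi p)(\tau)=BS(\tau)p$. The functional $B$ is integration against a measure $\mu$ of total variation $\|B\|$. By (4),
$$(\Psi p)(\tau)=\int_{[-R,0]} z(\tau+\theta)\,d\mu(\theta),$$
where $z=p^1$ on $[-R,0]$ and $|z|\le M|p|$ on $[0,T]$. Minkowski's integral inequality gives
$$|\Psi p|_{L^2(0,T)}\le\|B\|\,|z|_{L^2(-R,T)}\le\|B\|(1+M\sqrt T)\,|p|.$$
Since $D$ is dense, $\Psi$ extends to a bounded operator from $M^2$ to $L^2(0,T)$. With $u$ extended by zero outside $[t,T]$, formula (6) is equivalent to
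$$x(s)=e^{(s-t)A}x+\Psi^*[u(s-\cdot)].$$
This gives (8) with $C=\max(1,\|\Psi\|)$. The trajectory is continuous because translations are continuous in $L^2$.

(ii) Let $s\le s'\le T$. Write (6) at time $s$ with $S(s'-s)p$ in place of $p$, and subtract it from (6) at time $s'$. The result is (6) for the datum $(s,x(s))$.

(iii) By (3) and (8), $|u(s)|\le a+bM\rho+bC|u|_{L^2(t,s)}$. Therefore
$$u(s)^2\le2(a+bM\rho)^2+2b^2C^2\int_t^su(r)^2\,dr,$$
and Gronwall's lemma gives the bound. □

**Proof of Lemma 4.2.** Write $\eta=\eta(\xi,\xi')$, and let $Z\ge1$ be a Lipschitz constant for $\Gamma_\pm$ on $[-Y,Y]$. Extend $u$ by zero to $[0,t)$ and set
$$\lambda=2C^2Z^2,\qquad m(s)=2Z\eta\,e^{\lambda s},\qquad v(s)=\operatorname{sgn}(u(s))\,\big(|u(s)|-m(s)\big)^+.$$
Then $|v|\le|u|\le K$ and $|v-u|\le m$.

Put $y=y_{\xi,u}$ and $\tilde y=y_{\xi',v}$, and compare both with $y_{\xi',u}$. By (9), (8) and linearity, for $s\ge t\vee t'$,
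$$|\tilde y(s)-y(s)|\le\eta+C|m|_{L^2(0,s)}\le\eta+\frac{C\,m(s)}{\sqrt{2\lambda}}=\eta+\frac{m(s)}{2Z}\le\frac{m(s)}{Z}.$$
Thus the endpoints of the control interval move by at most $m(s)$, which is the amount by which the control was shrunk.

Indeed, let $s\ge t'$. If $v(s)>0$, then $s\ge t$ and
$$\Gamma_-(\tilde y(s))\le0<v(s)=u(s)-m(s)\le\Gamma_+(y(s))-m(s)\le\Gamma_+(\tilde y(s)).$$
The case $v(s)<0$ is symmetric, and the value $v(s)=0$ is always allowed. So $v|_{[t',T]}\in\mathcal U_{\xi'}$. The left side of (10) is at most $2m(T)$, so we may take $C_\rho=4Ze^{\lambda T}$. □

**Proof of Proposition 4.3.** The function $V$ is finite, since admissible controls and their trajectories are uniformly bounded. Given $u\in\mathcal U_\xi$, take $v$ from Lemma 4.2. The time between $t$ and $t'$ contributes at most $\Lambda|t-t'|$ to $J(\xi,u)-J(\xi',v)$. By (10), the remaining terms contribute at most $(T+1)\omega(C_\rho\eta)$. Taking the supremum over $u$, and then exchanging $\xi$ and $\xi'$, gives (11).

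Suppose $t\le t'$. By Lemma 4.1(ii) and (6), the trajectories from $\xi$ and $\xi'$ under a common control differ at time $s\ge t'$ by $e^{(s-t')A}(x(t')-x')$, where $x(\cdot)$ is the trajectory from $\xi$. Hence (8) gives
$$\eta(\xi,\xi')\le M\Big(|e^{(t'-t)A}x-x'|+CK\sqrt{t'-t}\Big).$$
The right side tends to zero when $\xi$ and $\xi'$ tend to a common limit. As $\rho$ is arbitrary, $V$ is continuous. □

**Proof of Lemma 5.2.** All limits are taken as $s\downarrow t$ and are uniform in $u\in\mathcal U_{t,x}$. By Lemma 4.1, $|u|\le K$ and
$$|x(s)-x|\le|e^{(s-t)A}x-x|+CK\sqrt{s-t}\to0.$$
The mean value theorem gives
$$\varphi(s,x(s))-\varphi(t,x)=(s-t)\tilde q+\langle x(s)-x,\tilde p\rangle,$$
where $(\tilde q,\tilde p)$ is the value of $(\partial_t\varphi,\nabla\varphi)$ at a point of the segment from $(t,x)$ to $(s,x(s))$. In particular $\tilde q\to\partial_t\varphi(t,x)$, and $\tilde p\to p$ in $D$.

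Apply (6) to $\tilde p$, and use $S(s-t)\tilde p-\tilde p=\int_t^sA^*S(s-r)\tilde p\,dr$. We obtain the exact identity
$$\varphi(s,x(s))-\varphi(t,x)=\int_t^s\big[\tilde q+\langle A^*S(s-r)\tilde p,x\rangle+u(r)\,BS(s-r)\tilde p\big]\,dr.$$
Uniformly in $r\in[t,s]$,
$$|S(s-r)\tilde p-p|_D\le M|\tilde p-p|_D+|S(s-r)p-p|_D\to0.$$
Since $A^*$ and $B$ are bounded on $D$, the integrand equals
$$\partial_t\varphi(t,x)+\langle A^*p,x\rangle+u(r)Bp+o(1).$$
Finally, $L_0(r,y(r),u(r))=L_0(t,x^0,u(r))+o(1)$, by uniform continuity on compact sets. This proves (13). □

**Proof of Theorem 5.3.** The function $V$ is continuous by Proposition 4.3, and $V(T,x)=h_0(x^0)$ by definition.

*Bellman's principle.* Let $t\le s\le T$. By Lemma 4.1(ii), a control belongs to $\mathcal U_{t,x}$ exactly when it satisfies (3) on $[t,s]$ and its restriction to $[s,T]$ belongs to $\mathcal U_{s,x(s)}$. Maximizing first over this restriction gives
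$$\sup_{u\in\mathcal U_{t,x}}\Big\{V(s,x(s))-V(t,x)+\int_t^sL_0(r,y(r),u(r))\,dr\Big\}=0. \tag{16}$$

*The two inequalities.* Fix $t<T$, $x$ and $\varphi$. Take $F$ from Lemma 5.2 and put
$$G(s)=\sup_{u\in\mathcal U_{t,x}}\frac1{s-t}\int_t^sF(u(r))\,dr.$$
Suppose that $V-\varphi$ has a local minimum at $(t,x)$. Since $x(s)\to x$ uniformly, for $s$ close to $t$ and all admissible $u$ we have
$$\varphi(s,x(s))-\varphi(t,x)\le V(s,x(s))-V(t,x).$$
Then (13) and (16) give $G(s)\le o(1)$. At a local maximum the inequality is reversed, and $G(s)\ge o(1)$. It therefore suffices to prove that
$$\lim_{s\downarrow t}G(s)=\max_{w\in U(x^0)}F(w), \tag{17}$$
because this maximum is the number in Definition 5.1.

For $r\in[t,s]$ we have $u(r)\in U(y(r))$, and the endpoints of $U(y(r))$ tend uniformly to those of $U(x^0)$. As $F$ is continuous, $\limsup_{s\downarrow t}G(s)\le\max_{U(x^0)}F$.

Conversely, let $w\in U(x^0)$ and $0<\kappa<1$. Consider the control equal to $\kappa w$ on $[t,t+\varepsilon]$ and to zero afterwards. It is admissible for small $\varepsilon>0$. Indeed, if $w>0$, then $\Gamma_-\le0<\kappa w<\Gamma_+(x^0)$, and the last inequality persists for a short time along the continuous trajectory of the constant control $\kappa w$. The case $w<0$ is symmetric, and $w=0$ is immediate.

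Thus $\liminf_{s\downarrow t}G(s)\ge F(\kappa w)$. Letting $\kappa\uparrow1$ and maximizing over $w$ proves (17). □

**Proof of Theorem 6.2.** (i) Put
$$g(s)=V(s,x(s))+\int_t^sL_0(r,y(r),u(r))\,dr.$$
By (16), $g$ is nonincreasing, with $g(t)=V(t,x)$ and $g(T)=J(t,x,u)$. If $u$ is optimal, then $g$ is constant, so $V(\cdot,x(\cdot))$ is absolutely continuous.

Conversely, suppose that $g$ is absolutely continuous. Almost every $s\in(t,T)$ is a Lebesgue point of $u$ at which $g'(s)$ exists and (14) holds. At such a point, apply Lemma 5.2 at $(s,x(s))$ to the test function supplied by (14). This gives
$$g(s+\varepsilon)-g(s)\ge\int_s^{s+\varepsilon}F(u(r))\,dr+o(\varepsilon).$$
Since $u$ is bounded and $F$ is continuous, $s$ is also a Lebesgue point of $F\circ u$. So $g'(s)\ge F(u(s))$, and $F(u(s))$ is the integrand in (15). Integration gives $g(T)\ge g(t)$, so $u$ is optimal.

(ii) We show that $V(\cdot,x(\cdot))$ is Lipschitz. Take $\rho>\max_s|x(s)|$. For $t\le s<s'\le T$, put $\xi=(s,x(s))$ and $\xi'=(s',x(s'))$. The modulus $\omega$ in (11) can now be taken linear, so it is enough to bound $\eta(\xi,\xi')$ by a constant times $s'-s$.

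Let $p_n=(1,\theta\mapsto(1+n\theta)^+)\in D$. Then $p_n\to(1,0)$ in $M^2$ and $|p_n|\le\sqrt{1+R}$. The corresponding function $z$ in (4) is bounded by $M\sqrt{1+R}$ on $[-R,T]$. Hence
$$|BS(\tau)p_n|\le c:=\|B\|M\sqrt{1+R},\qquad 0\le\tau\le T.$$

Let $|w|\le K$. By Lemma 4.1(ii), the trajectory from $\xi'$ under $w$ is the final part of the trajectory from $\xi$ that uses $u$ on $[s,s']$ and $w$ afterwards. Applying (6) to $p_n$ and letting $n\to\infty$, we get
$$|y_{\xi,w}(\sigma)-y_{\xi',w}(\sigma)|\le c\int_s^{s'}|w(r)-u(r)|\,dr\le2cK(s'-s),\qquad s'\le\sigma\le T.$$
Thus $\eta(\xi,\xi')\le2cK(s'-s)$, and part (i) applies. □
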